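\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\CE}{\mathcal E}
\newcommand{\CV}{\mathcal V}
\newcommand{\CG}{\mathcal G}
\newcommand{\CU}{\mathcal U}
\newcommand{\CF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{\textbf{Beyond the Gradient}\\
\Large How Consensus Hopping with Two Particles Maximizes\\ the Margin of Neural Networks Globally}
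\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consensus hopping (CH) is the derivative-free scheme through which consensus-based optimization has been interpreted as a stochastic relaxation of gradient descent.
We determine its implicit bias on smooth homogeneous neural networks of any depth and finite width, trained with the unregularized exponential loss.
The number $N\ge2$ of particles and the sampling width $\sigma$ are arbitrary and fixed.
When cooled quickly, CH inherits the bias of gradient descent: after fitting the data it approaches KKT points of the max-margin problem, which may be suboptimal.
In a window of slower cooling schedules it does more.
Its margin converges in probability to the global maximum over the connected component of fitting networks that it has entered, hence over all networks if that set is connected.
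We locate this window exactly.
For networks of degree $L$ and weight parameters with $\log\alpha_k\sim(2\kappa\sigma^2k\log\log k/N)^{L/2}$, the threshold is $\kappa=1/\Delta$, where $\Delta$ is an explicit barrier height of the margin landscape.
The proof shows that CH shadows a simulated annealing of the margin for all time, although it never evaluates the margin and never reduces its noise.
\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and the optimizer decides which of them is returned.
For gradient descent (GD) on homogeneous classifiers this \emph{implicit bias} is well understood.
The parameters diverge, and their direction approaches first-order stationary points of the normalized margin \cite{soudry,lyuli,jitel,schechtman}.
These points need not maximize the margin, even locally \cite{vardi}.

Much less is known about derivative-free methods.
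Riedl, Klock, Geldhauser and Fornasier \cite{riedl} interpret consensus-based optimization (CBO) \cite{pinnau} as a stochastic relaxation of GD.
The link is the consensus hopping (CH) scheme, which samples around the current iterate and moves to a Gibbs-weighted mean of the samples.
In robotics the same update is called model predictive path integral control \cite{williams,fhkm}.
Two expectations are drawn from this link in \cite{riedl}.
Such heuristics should generalize because they behave like gradient methods, and their noise should carry them over barriers at which GD stops.
The approximation proved there concerns finitely many steps, with an error of the order of the step size, so it does not say which solution is eventually selected.
A competing explanation, the volume hypothesis, holds that derivative-free training succeeds because a typical fitting network already generalizes \cite{chiang}, see also \cite{alexander,pakman}.

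In this work we ask which network CH returns. The answer is Theorem~\ref{thm:main}.

\paragraph{Contributions}
We show that the cooling schedule decides between three outcomes, for every $N\ge2$ and every sampling width.
Under slow cooling CH returns a random fitting network with an explicit law.
Under fast cooling it has the first-order bias of GD.
In between, it crosses all barriers within its component of fitting networks and maximizes the margin there.
This regime begins at the scale of the central limit theorem and ends at the scale of the law of the iterated logarithm, where we identify the critical constant.
To our knowledge, this is the first result in which a standard optimizer, run on the unregularized loss, maximizes the margin globally in this sense for general data and general smooth homogeneous networks of finite width.
No mean-field, small-step or small-noise limit is taken.

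\paragraph{Organization}
Section~\ref{sec:class} describes the objectives and Section~\ref{sec:main} states the main result.
Section~\ref{sec:known} compares it with earlier guarantees.
Section~\ref{sec:proof} explains the mechanism, proves the theorem in Section~\ref{sec:mainproof}, and supplies the four underlying propositions in Section~\ref{sec:details}.
Section~\ref{sec:concl} concludes. Auxiliary lemmas are proved in the appendices.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\Sp$ for the unit sphere and $B(x,s)$ for a ball in $\R^d$, where $d\ge2$.
The history up to step $k$ is $\CF_k$, and $\E_k=\E[\,\cdot\mid\CF_{k-1}]$.
Constants $c,C>0$ may change from line to line.

\section{The class of objective functions}\label{sec:class}

For a network $\Phi(x;\cdot)$ with parameters $x\in\R^d$ and data $a_1,\dots,a_n$ with labels $\pm1$, let $q_j(x)$ be $\Phi(x;a_j)$ times the $j$-th label.

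\begin{assumption}\label{asm}
The objective is $\CE(x)=\sum_{j=1}^n e^{-q_j(x)}$, where the functions $q_j:\R^d\to\R$
\begin{enumerate}[label=A\arabic*]
\item\label{A1} are positively homogeneous of a common degree $L\ge1$,
\item\label{A2} are differentiable with locally Lipschitz gradients,
\item\label{A3} are semialgebraic,
\item\label{A4} are simultaneously positive at some point.
\end{enumerate}
\end{assumption}

Conditions \ref{A1}--\ref{A3} hold for deep linear and diagonal networks, and for bias-free feedforward or convolutional networks with activation $t^2$ or $\max\{t,0\}^2$.
The plain ReLU violates \ref{A2}.
Condition \ref{A4} says that the data can be fitted, so $\inf\CE=0$ and $\CE$ has no minimizer.

The margin and the normalized margin are
\[
q(x)=\min_j q_j(x),\qquad \gamma(x)=q(x)/|x|^L,\qquad \gamma(0)=0.
\]
A point $u\in\Sp$ with $\gamma(u)>0$ is a \emph{KKT direction} if it is a nonnegative combination of the gradients $\nabla q_j(u)$ with $q_j(u)=q(u)$.

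Let $\CV$ be one of the finitely many connected components of the cone $\{q>0\}$ of fitting networks, and let $\gamma_*=\max_\CV\gamma$.
For $u\in\CV\cap\Sp$ put $U(u)=\gamma(u)^{-2/L}$.
This is the squared norm needed to reach margin one in direction $u$, and its minimum is $U_*=\gamma_*^{-2/L}$.
Following Hajek \cite{hajek88}, we define the \emph{critical depth} of $\CV$ as
\begin{equation}\label{eq:depth}
\Delta=\sup_{u\in\CV\cap\Sp}\ \inf_{\psi}\ \Big(\max_{t}U(\psi(t))-U(u)\Big),
\end{equation}
where $\psi$ runs over continuous paths in $\CV\cap\Sp$ from $u$ to the set $\{U=U_*\}$.

\begin{remark}\label{rem:KKT}
We use three elementary facts.

(i) If $\gamma(u)>0$ and $\gamma(v)\le\gamma(u)+C|u-v|^2$ for all $v\in\Sp$ near $u\in\Sp$, then $u$ is a KKT direction.
Indeed, no tangent vector increases all minimal $q_j$ to first order.
By separation, a convex combination of their gradients is a multiple of $u$, and the multiple is positive by Euler's identity.

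(ii) The function $\gamma$ takes finitely many values on KKT directions.
By \ref{A3} these directions form finitely many sets, each connected by piecewise smooth paths.
At almost every point of such a path, all minimal $q_j$ have the same derivative as $\gamma$, and a convex combination of these derivatives vanishes.

(iii) We have $\Delta<\infty$.
The component of $\{U<U(u)+1\}$ containing $u$ contains a local minimizer of $U$.
By (i) and (ii), all local minimizers lie in one compact subset of the connected open set $\CV\cap\Sp$, so they can be joined by paths on which $U$ is uniformly bounded.
\end{remark}

\section{Consensus hopping and the main result}\label{sec:main}

Fix $N\ge2$, a sampling width $\sigma>0$ and $x_0\in\R^d$.
With independent standard Gaussian vectors $\xi^i_k$, the CH scheme with $N$ particles is
\begin{equation}\label{eq:CH}
X^i_k=x_{k-1}+\sigma\xi^i_k,\qquad
w^i_k=\frac{e^{-\alpha_k\CE(X^i_k)}}{\sum_{l=1}^N e^{-\alpha_k\CE(X^l_k)}},\qquad
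x_k=\sum_{i=1}^N w^i_kX^i_k .
\end{equation}
For $\alpha_k=\infty$ the weight is shared equally by the best samples.
We parametrize the cooling schedule by a nondecreasing sequence $\beta_k\in(0,\infty]$ through
\begin{equation}\label{eq:schedule}
\alpha_k=\exp(r_k^L),\qquad r_k^2=\frac{2\sigma^2}{N}\sum_{l=1}^k\beta_l,\qquad
\kappa=\lim_{k\to\infty}\frac{\beta_k}{\log\log k}\in[0,\infty],
\end{equation}
and assume that this limit exists.
The events that training succeeds, and that it succeeds in $\CV$, are
\[
\Omega_+=\Big\{\limsup_{k\to\infty}\gamma(x_k)>0\Big\},\qquad
\Omega_\CV=\Omega_+\cap\{x_k\in\CV\text{ for all large }k\}.
\]

\begin{theorem}[CH maximizes the margin globally in a sharp window (main result)]\label{thm:main}
Let Assumption~\ref{asm} hold and let $(x_k)$ be given by \eqref{eq:CH} and \eqref{eq:schedule}.
Up to a null set, $\Omega_+$ is the union of the events $\Omega_\CV$.
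For each component $\CV$ we have $\PP(\Omega_\CV)>0$ from every $x_0$, and $\PP(\Omega_\CV)\to1$ if $x_0=Ru$ with $u\in\CV$ and $R\to\infty$.
Moreover, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\beta_k\to\infty$, $\kappa<\infty$ and $\kappa\Delta<1$, then, conditionally on $\Omega_\CV$,
\[
\gamma(x_k)\longrightarrow\gamma_*=\max_{\CV}\gamma\quad\text{in probability.}
\]
\item If $\Delta>0$ and $\kappa>1/\Delta$, then with positive probability $\Omega_\CV$ occurs and $\limsup_k\gamma(x_k)<\gamma_*$.
\item If $\kappa=\infty$, then almost surely on $\Omega_+$ the margin $\gamma(x_k)$ converges and every limit point of $x_k/|x_k|$ is a KKT direction.
\item If $\beta_k\to\beta<\infty$, then, conditionally on $\Omega_\CV$, the law of $x_k/r_k$ converges weakly to the density proportional to $e^{-\beta|y|^2}$ on $\{y\in\CV:q(y)>1\}$.
\end{enumerate}
\end{theorem}

Parts (b) and (d) show that neither end of the window in (a) can be moved.
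In (d) the limiting margin is random unless $\gamma$ is constant on $\CV$.
The depth $\Delta$ need not be known to use (a), since every schedule with $\beta_k\to\infty$ and $\beta_k=o(\log\log k)$ works for all data sets and all networks of degree $L$.
Conditioning on $\Omega_+$ plays the role of the assumption, usual in this literature, that training has reached the phase in which the data are fitted \cite{lyuli,schechtman}.

For many architectures there is only one component, see Appendix~\ref{app:conn}.

\begin{corollary}\label{cor}
Let $\Phi(x;a)=\sum_{m=1}^Mc_m\max\{\ip{v_m}{a},0\}^2$ with $x=(c_m,v_m)_m$ and $M\ge2n$, or let $\Phi(x;a)=\sum_ix_i^La_i$ with odd $L$.
Consider any data that the network can fit, and let $\beta_k\to\infty$ with $\kappa=0$.
Then, conditionally on $\Omega_+$, $\gamma(x_k)$ converges in probability to $\max_{\R^d}\gamma$.
\end{corollary}

For the second family with $L\ge3$, this amounts to minimizing the nonconvex $\ell^{2/L}$ quasi-norm over all linear classifiers with margin one.

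\begin{remark}[CH versus GD]\label{rem:example}
Let $n=1$ and $q(x)=x_1^4+2x_2^4$ on $\R^2$.
There is one component and $\Omega_+$ is almost sure.
On the circle, $\gamma$ has local maxima $1$, global maxima $2$ and minima $2/3$, so $\Delta=\sqrt{3/2}-1$.
GD with any step sizes preserves the open cone $\{2x_2^2<x_1^2\}$, on which $\gamma\le1$.
CH with two particles and $0<\kappa<1/\Delta$ reaches margin $2$ in probability from every initial point.
\end{remark}

The theorem identifies a limit and makes no claim of efficiency.
When $\Delta>0$, a schedule at the threshold reaches the value $\beta$ only when $\log\log k\approx\beta\Delta$.

\section{Earlier convergence and margin guarantees}\label{sec:known}

Global convergence of CBO \cite{fkr} and of CH \cite{fhkm} is known for objectives that attain their minimum.
These results pass through a mean-field model, and their accuracy improves as the number of particles grows.
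See \cite{bianchi} for long-time estimates and \cite{yi} for an analysis by smoothing.
For our objective, driving $\CE$ to its infimum does not identify a classifier, because this happens along every ray in $\{q>0\}$.

For gradient methods on homogeneous networks, the general guarantee is convergence to KKT directions.
It is due to Lyu and Li \cite{lyuli}, and has been extended to directional convergence \cite{jitel}, to stochastic subgradient descent \cite{schechtman}, and, with other norms, to Adam and Muon \cite{gronich}.
Theorem~\ref{thm:main}(c) is its derivative-free counterpart.
Global margin maximization is known for linear predictors \cite{soudry}, for two-layer networks on special data \cite{lyu21}, and for infinitely wide two-layer networks under convergence assumptions \cite{chizat}.
It also holds for global minimizers of a weakly regularized loss \cite{wei}.

One could of course apply simulated annealing directly to the normalized margin and invoke \cite{hajek88,hks,fournier}.
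The content of Theorem~\ref{thm:main}(a) is that CH does this implicitly.
It sees only values of $\CE$, it has no regularizer, normalization or acceptance step, and its sampling width is constant.

\section{Consensus hopping is a simulated annealing of the margin}\label{sec:proof}

Rescaling $x$ by $\sqrt N/\sigma$ preserves Assumption~\ref{asm} and the quantities $\beta_kU$ and $\beta_k|x/r_k|^2$.
We therefore assume $\sigma^2=N$ from now on. A step of CH is then
\[
\zeta_k:=x_k-x_{k-1}=g_k+\chi_k,\qquad g_k=\frac1{\sqrt N}\sum_i\xi^i_k,\qquad \chi_k=\sigma\sum_i\Big(w^i_k-\frac1N\Big)\xi^i_k,
\]
where the $g_k$ are independent standard Gaussian vectors.

\textbf{From CH to a moving wall.}
Since $\alpha_k\CE$ is comparable to $\exp(r_k^L-q)$, the weights are nearly uniform where $q$ is well above $r_k^L$. There CH is a random walk.
We call step $k$ \emph{active} if $q(x_{k-1})\le r_k^L$.
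At active steps the mean of $\chi_k$ is a positive combination of nearby gradients of the smallest $q_j$ (Lemma~\ref{lem:step}).
Thus CH resembles a Brownian motion reflected normally at the expanding wall $\{q=r_k^L\}$.

\textbf{From the moving wall to annealing.}
By homogeneity, the wall is at rest in the variable $y=x/r_k$.
Fix $\CV$ and let $D=\{y\in\CV:q(y)>1\}$.
This open set is connected, because any path in $\CV$ can be scaled into it, and $\inf_D|y|^2=U_*$.
We define the \emph{Metropolis scheme} by
\begin{equation}\label{eq:M}
Y_k=\begin{cases}Y_{k-1}+g_k&\text{if }Y_{k-1}+g_k\in r_kD,\\ (r_k/r_{k-1})Y_{k-1}&\text{otherwise,}\end{cases}
\qquad y_k=Y_k/r_k .
\end{equation}
The proposal $y\mapsto(r_{k-1}y+g_k)/r_k$ is of Crank--Nicolson type \cite{cotter}.
It is reversible for the centered Gaussian law with variance $1/(r_k^2-r_{k-1}^2)=1/(2\beta_k)$ in each coordinate.
Hence step $k$ of $(y_k)$ is reversible for
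\[
\pi_k(y)\propto e^{-\beta_k|y|^2}\mathbf 1_D(y).
\]
This is simulated annealing for the problem of minimizing $|y|^2$ subject to $q(y)\ge1$.
Its clock $\sum_{l\le k}r_l^{-2}$ runs roughly like $\log k$, so the classical logarithmic schedule becomes an iterated logarithm.

For $\kappa<\infty$ we start the comparison of the two schemes at the time
\[
T_K=\inf\{k\ge K:\ q(x_k)>r_{k+1}^L,\ |x_k|\le r_k\log k\}.
\]
For $\kappa=\infty$ we set $T_K=\infty$.
Proposition~\ref{prop:ascent} controls CH before $T_K$, and Proposition~\ref{prop:shadow} ties it to \eqref{eq:M} afterwards.
Propositions~\ref{prop:anneal} and~\ref{prop:trap} describe \eqref{eq:M} on the two sides of the threshold.

\subsection{Proof of the main result, Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
One step of CH reaches any given ball with positive probability, since all samples may fall into it. We use this repeatedly.

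\textbf{The case $\kappa=\infty$.}
Proposition~\ref{prop:ascent} gives (c) and the assertions on $\Omega_+$ and $\PP(\Omega_\CV)$.
If $\Delta>0$, there are $u$ and $\Theta>U(u)$ such that the component $\CU$ of $\{U<\Theta\}$ containing $u$ has no global minimizer of $U$.
Since $U=\Theta$ on its boundary, $\sup_\CU\gamma<\gamma_*$.
Choose $\Theta^{-L/2}<\gamma_0-\eps<\gamma_0<\gamma(u)$ with $\eps<1$.
If $x_1$ lands far out near the ray through $u$, Proposition~\ref{prop:ascent}(i) keeps all later directions in $\CU$ with positive probability. This proves (b).

\textbf{The case $\kappa<\infty$.}
Here $r_k=k^{1/2+o(1)}$.
Condition on $\CF_T$, where $T=T_K<\infty$, and let $\CV$ be the component containing $x_T$.
Draw $Y_T$ uniformly from $B(x_T+x_T/|x_T|,1/T)$, which lies in $r_TD$ for large $K$ by \eqref{eq:radial}.
The density of $y_T$ is at most $T^C$ and is supported in $\{|y|\le1+\log T\}$.
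For the Metropolis scheme, Lemma~\ref{lem:free} with $b=\beta_T$ and $b'=b/2$ gives
\[
\PP(|y_k|>\log^2k)\le CT^C\exp\Big(b(1+\log T)^2-\tfrac b2\log^4k\Big)\le k^{-2}\qquad(k\ge T).
\]
Proposition~\ref{prop:shadow} therefore yields a process $(y_k)$ whose law is within $o(1)$ of that of the Metropolis scheme in total variation, and such that, with probability $1-o(1)$,
\begin{equation}\label{eq:close}
|y_k|\le\log^2k\quad\text{and}\quad|x_k/r_k-y_k|\le k^{-1/5}\qquad\text{for all }k\ge T.
\end{equation}
Here $o(1)$ refers to $K\to\infty$ and is uniform in the conditioning.
On \eqref{eq:close}, $q$ is positive on the segment from $y_k$ to $x_k/r_k$. Thus $x_k\in\CV$, and also $\gamma(x_k)-\gamma(y_k)\to0$.
For the Metropolis scheme, $\E|y_k|^2$ is bounded by Lemma~\ref{lem:free} and $\gamma(y_k)\ge|y_k|^{-L}$.
Hence $\limsup\gamma(y_k)>0$ almost surely by Fatou's lemma, and $\Omega_\CV$ has conditional probability $1-o(1)$.

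By Proposition~\ref{prop:ascent}(iii), $T_K<\infty$ almost surely on $\Omega_+$.
Letting $K\to\infty$ shows that $\Omega_+$ is almost surely the union of the disjoint events $\Omega_\CV$.
It also shows that $\Omega_\CV$ differs from $\{T_K<\infty,\ x_{T_K}\in\CV\}$ by an event of probability $o(1)$.
Parts (a) and (d) now follow from \eqref{eq:close} and Proposition~\ref{prop:anneal}, by letting first $k\to\infty$ and then $K\to\infty$.

Next, fix a large $K$ and suppose that $x_0$ or $x_1$ lies far out near a given ray in $\CV$.
By Proposition~\ref{prop:ascent}(i), with probability close to one the iterates stay in $\CV$, with $\gamma$ bounded away from zero, up to time $T_K$.
If $T_K=\infty$ this implies $\Omega_\CV$, and otherwise the preceding argument applies.
This proves both assertions on $\PP(\Omega_\CV)$.

For (b), take $W$ and $y_K$ from Proposition~\ref{prop:trap} with $K$ large.
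With positive probability $x_K\in B(r_Ky_K,1)\cap r_KD$.
By Proposition~\ref{prop:shadow}, $\dist(x_k/r_k,W)\to0$ then holds with conditional probability at least $1/2-2\eps_K>0$.
Since $W\subset D$ is bounded and $\sup_W\gamma<\gamma_*$, part (b) follows.
\end{proof}

\subsection{Technical details connecting CH with simulated annealing}\label{sec:details}

\textbf{CH ascends the margin.}
The margin is not smooth, so we monitor its Moreau envelope, a device taken from \cite{davis}.

\begin{proposition}[CH ascends the margin]\label{prop:ascent}
Fix $K$.
\begin{enumerate}[label=(\roman*)]
\item For $\gamma_0>\eps>0$ there is $R_0$ with the following property.
If $\gamma(x_{k_0})\ge\gamma_0$ and $|x_{k_0}|\ge R_0$ at a time $k_0\le T_K$, then, with conditional probability at least $1-\eps$, we have $\gamma\ge\gamma_0-\eps$ on the polygonal path through $(x_k)_{k_0\le k\le T_K}$.
\item Almost surely on $\Omega_+\cap\{T_K=\infty\}$, the iterates eventually stay in one component, $|x_k|\to\infty$, $\gamma(x_k)$ converges, and all limit points of $u_k=x_k/|x_k|$ are KKT directions.
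\item If $\kappa<\infty$, then $T_K<\infty$ almost surely on $\Omega_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $u\in\Sp$ let
\[
\Gamma(u)=\max_{v\in\Sp}\Big(\gamma(v)-\frac\Lambda2|u-v|^2\Big),\qquad\varphi=\Gamma-\gamma .
\]
Both functions are Lipschitz, and $0\le\varphi\le\eps/4$ if $\Lambda$ is large.
By Remark~\ref{rem:KKT}(i), a zero of $\varphi$ with positive margin is a KKT direction.
In this proof $o(1)$ refers to $R\to\infty$.

\textbf{One step.}
Let $x=x_{k-1}$ satisfy $R/2<|x|<2R$ and $\gamma(x)\ge\gamma_0-\eps$, and put $u=x/|x|$.
Apply Lemmas~\ref{lem:geom} and~\ref{lem:step} with $s=\sqrt R$ and $M=2R$, so that $\tau\ge cR^{L-1}$ and $\|\CG\|\le CR^{L-1}$.
Up to errors $O(e^{-cR})$, which we omit, $\E_k\zeta_k=mp$. The number $\mu_k=mR^{L-1}$ satisfies
\begin{equation}\label{eq:one}
c\mu_k\le\ip{\E_k\zeta_k}{u}\le|\E_k\zeta_k|\le C\mu_k,\qquad 0\le\mu_k\le C,\qquad\mu_k\ge c\ \text{ at active steps.}
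\end{equation}
Let $v$ attain the maximum defining $\Gamma(u)$, and let $v^\perp=v-\ip uvu=v-u+\frac12|u-v|^2u$.
We have $\gamma(v)-\gamma(u)=\varphi(u)+\frac\Lambda2|u-v|^2$.
For large $\Lambda$, inequality \eqref{eq:semi} with $z=|x|v$ therefore gives
\[
\ip p{v^\perp}\ge\ip p{v-u}\ge|x|^{L-1}\big(\varphi(u)-CR^{-1/2}\big).
\]
Using $v$ as a competitor for $\Gamma(u_k)$, we obtain for $|\zeta_k|\le\sqrt R$ that
\[
\Gamma(u_k)-\Gamma(u)\ge\Lambda\ip{u_k-u}{v}\ge\Lambda\ip{\zeta_k}{v^\perp}/|x|-C|\zeta_k|^2/R^2 .
\]

\textbf{One window.}
Suppose that step $k+1\le T_K$ is inactive.
If $\kappa=\infty$, then $|x_k|\ge cr_{k+1}$, and $r_k^2/(k\log\log k)\to\infty$.
If $\kappa<\infty$, then $k<K$ or $|x_k|\ge c\sqrt k\log k$.
In both cases the number of such steps with $|x_k|\le2R$ is at most a deterministic integer $\ell_0(R)=o(R^2/\log\log R)$.
Put $\ell=\ell_0(R)+\lceil R^{3/2}\rceil$.

Open a window at a time when the norm equals $R$ and $\Gamma\ge\gamma_0-\eps/4$.
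Close it when the norm leaves $(R/2,2R)$, when $\gamma<\gamma_0-\eps$, at time $T_K$, or after $\ell$ steps, whichever comes first.
Recall that $|\zeta_k|\le\sigma\max_i|\xi^i_k|$.
By the maximal inequality for sub-Gaussian martingales, the window is \emph{good} with probability at least $1-(\log R)^{-2}$, in the following sense.
The martingale parts of the sums of $\zeta_k$, $\ip{\zeta_k}{u}$ and $R\ip{\zeta_k}{v^\perp}/|x|$ stay below $C\sqrt{\ell\log\log R}=o(R)$, and $\sum|\zeta_k|^2\le C\ell$ and $\max|\zeta_k|\le\sqrt R$.

For times $i\le k$ in a good window put $m_{i,k}=R^{-1}\sum_{l=i+1}^k\mu_l$. Then
\begin{gather}
(cm_{i,k}-o(1))R\le|x_k|-|x_i|\le|x_k-x_i|\le(Cm_{i,k}+o(1))R,\label{eq:norm}\\
\Gamma(u_k)-\Gamma(u_i)\ge\frac cR\sum_{l=i+1}^k\mu_l\varphi(u_{l-1})-o(1).\label{eq:Gamma}
\end{gather}
For \eqref{eq:Gamma} we used $m_{i,k}\le C$, which follows from \eqref{eq:norm}.
The same bound allows at most $CR$ active steps, so the window has fewer than $\ell$ steps.
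The norm cannot fall to $R/2$, and $\gamma\ge\gamma_0-\eps/2-o(1)$ along the polygonal path.
Thus a good window closes at $T_K$ or because the norm has doubled.
In the latter case $m_{i,k}\ge c$ for its endpoints.

By \eqref{eq:norm}, $\varphi(u_l)\ge\varphi(u_i)-Cm_{i,l}-o(1)$, and $m_{i,l}$ has increments $O(1/R)$.
Since $\varphi\ge0$, inequality \eqref{eq:Gamma} yields
\begin{equation}\label{eq:gain}
\Gamma(u_k)\ge\Gamma(u_i)+c'\varphi(u_i)^2-o(1)\qquad\text{whenever }m_{i,k}\ge c .
\end{equation}

\textbf{All windows.}
Let $a>\gamma_0-\eps/4$ not be the margin of a KKT direction.
By compactness, there is $\delta>0$ such that $\varphi\ge\delta$ on $\{a\le\Gamma\le a+\delta\}$.
So by \eqref{eq:gain}, for large $R$, a good doubling window that opens with $\Gamma\ge a$ also closes with $\Gamma\ge a$.
Choose such an $a<\gamma_0$ and open each window when the previous one closes.
All windows up to $T_K$ are good, except with probability $\sum_{j\ge0}(\log(2^jR_0))^{-2}$, which is small for large $R_0$. This proves (i).

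Suppose that all windows are good and $T_K=\infty$.
By Remark~\ref{rem:KKT}(ii), the values of $\Gamma$ at the endpoints can cross only finitely many levels downward infinitely often. Hence they converge.
By \eqref{eq:Gamma}, the whole sequence $\Gamma(u_k)$ converges.
The proof of \eqref{eq:gain} applies equally to the union of two consecutive windows, and gives $\varphi(u_k)\to0$.
So the conclusions of (ii) hold.

Let $A$ be the event that these conclusions hold or $T_K<\infty$.
A state with $\gamma\ge2\gamma_0$ either satisfies the hypothesis of (i) or reaches such a state in one step with probability bounded below.
Thus $\PP(A\mid\CF_k)\ge c(\gamma_0)>0$ whenever $\gamma(x_k)\ge2\gamma_0$.
Since $\gamma_0$ is arbitrary, L\'evy's zero--one law proves (ii).

\textbf{Proof of (iii).}
Work on $\Omega_+\cap\{T_K=\infty\}$, where $\lim\gamma(x_k)>0$.
For large $k$, either step $k+1$ is active and so $|x_k|\le Cr_k$, or $|x_k|>r_k\log k$.
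As $|\zeta_k|=O(\log k)$ almost surely, the same alternative holds for all large $k$.
In the first case, \eqref{eq:one} and the law of large numbers give $|x_k|\ge ck$, which contradicts $r_k=k^{1/2+o(1)}$.
In the second case $\alpha_k\CE(X^i_k)\le k^{-2}$ eventually, so $\sum_k|\chi_k|<\infty$.
Then $|x_k|\ge c\sqrt k\log k$ contradicts the law of the iterated logarithm.
\end{proof}

\textbf{CH shadows the Metropolis scheme.}
We steer \eqref{eq:M} towards CH by a feedback that is too weak to change its law appreciably, as in the asymptotic coupling method \cite{hms}.
The estimates at the wall are discrete analogues of those for the Skorokhod problem \cite{lions}.

\begin{proposition}[CH shadows the Metropolis scheme]\label{prop:shadow}
Let $\kappa<\infty$. There are numbers $\eps_K\to0$ with the following property.
Let $x_K,Y_K\in r_KD$ with $|x_K-Y_K|\le2$.
Then there is a process $(Y_k)_{k\ge K}$ on the probability space of CH whose law is within total variation distance $\eps_K$ of that of \eqref{eq:M}, and such that, with probability at least $1-\eps_K$,
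\[
|x_k-Y_k|\le k^{1/4}\quad\text{up to the first time at which }|Y_k|>r_k\log^2k .
\]
\end{proposition}

\begin{proof}
Put $e_k=x_k-Y_k$, and run \eqref{eq:M} with $g_k+h_k$ in place of $g_k$, where
\[
h_k=k^{-0.8}e_{k-1}\mathbf 1\{|e_{k-1}|\le k^{1/4}\}.
\]
By the chain rule and convexity, the relative entropy of $(g_k+h_k)_{k>K}$ with respect to independent standard Gaussians is at most $\frac12\sum_{k>K}k^{-1.1}$.
Pinsker's inequality gives the assertion on the law.
We write $Y_k-Y_{k-1}=g_k+h_k+\chi_k'$, so that $\chi'_k=0$ at accepted steps.

Let $d_k=\dist(x_k,\{q\ge r_k^L\})$. We prove the following for large $K$. If
\begin{equation}\label{eq:block}
d_K\le K^{0.02}\quad\text{and}\quad|e_K|^2\le K^{0.49},
\end{equation}
then, with probability at least $1-1/K$ and up to the first time at which $|y_k|>\log^2k$, we have $|e_k|\le K^{1/4}$ on $[K,2K]$, and \eqref{eq:block} holds with $2K$ in place of $K$.
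Iterating over dyadic blocks then proves the proposition.

Below, $\omega$ denotes deterministic quantities of size $K^{o(1)}$ that may change from line to line.
We multiply the increments at step $k$ by the indicator of $\max_i|\xi^i_k|\le\log K$.
This changes probabilities and conditional expectations by less than any negative power of $K$, and we omit such errors.
Let $S$ be the first time in $[K,2K]$ at which $d_k>2K^{0.02}$, $|e_k|>K^{1/4}$ or $|y_k|>\log^2k$, with $S=2K$ if there is none.

\textbf{One step.}
Define the height above the wall by $H_k(x)=(q(x)-r_k^L)/K^{(L-1)/2}$.
Then $|H_k-H_{k-1}|\le\omega K^{-1/2}$.
On the ball $\{|x|\le3r_k\log^2k\}$, homogeneity gives
\begin{equation}\label{eq:radial}
\operatorname{Lip}(H_k)\le\omega,\qquad H_k(x+tx/|x|)\ge H_k(x)+t/\omega\quad\text{if }t\ge0\text{ and }H_k(x)\ge-K^{0.03}.
\end{equation}
Let $K<k\le S$. Then $H_k(x_{k-1})\ge-K^{0.03}$ and $H_k(Y_{k-1})\ge-\omega K^{-1/2}$.
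We claim that for $(X,\chi)=(x_{k-1},\chi_k)$ and for $(X,\chi)=(Y_{k-1},\chi'_k)$ there is an $\CF_{k-1}$-measurable $\mu\ge0$ such that
\begin{align}
&\ip{\E_k\chi}{z-X}\ge\mu\big(H_k(z)-H_k(X)-\omega-\omega K^{-1/2}|z-X|^2\big)\quad\text{if }|z-X|\le\sqrt K,\label{eq:P1}\\
&|\chi|\le\omega,\qquad\E_k|\chi|^2\le\omega\mu,\qquad\mu=0\ \text{ if }H_k(X)\ge\omega.\label{eq:P2}
\end{align}
For CH, moreover, $\mu\ge1/\omega$ at active steps.

Put $s=1+\sigma\log K$.
If $H_k(X)$ exceeds a suitable $\omega$, then $q\ge r_k^L+\log^2K$ on $B(X,s)$. In this case $\chi$ is negligible and we take $\mu=0$.
Otherwise, Lemma~\ref{lem:geom} with $M=3r_k\log^2k$ shows that $\tau$ and $\|\CG\|$ are both $K^{(L-1)/2+o(1)}$.
We take $\mu=mK^{(L-1)/2}$, with $m$ from Lemma~\ref{lem:step}.
For CH, the claims are Lemma~\ref{lem:step}(i) and \eqref{eq:semi}.

For the Metropolis scheme, apply Lemma~\ref{lem:step}(ii) to $F(v)=q(X+h_k+v)-r_k^L$.
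Since $B(X,s)\subset\CV$, acceptance means $F(g_k)>0$.
This holds if $g_k$ is within $\tau/(2\|\CG\|)$ of $X/|X|$, which has probability at least $1/\omega$.
Hence rejection has probability at most $\omega\mu$.
At rejected steps $\chi'_k=-g_k+O(\omega K^{-1/2})$, and \eqref{eq:P1} and \eqref{eq:P2} follow.

From now on $\mu$ belongs to CH and $\mu'$ to the Metropolis scheme.

\textbf{CH does not fall behind the wall.}
Let $z$ be a nearest point of $\{H_k\ge0\}$ to $x=x_{k-1}$.
Applying \eqref{eq:radial} at a nearest point of $\{H_{k-1}\ge0\}$ gives $d_{k-1}\le|z-x|\le d_{k-1}+\omega K^{-1/2}$.
In particular $d_k-d_{k-1}\le\omega$.
Suppose that $d_{k-1}\ge K^{0.01}$.
Then the step is active, and $-H_k(x)\ge|z-x|/\omega$ by \eqref{eq:radial}.
So \eqref{eq:P1} gives $\ip{\E_k\zeta_k}{z-x}\ge|z-x|/\omega$. Furthermore,
\[
d_k-d_{k-1}\le\eta_k:=-\frac{\ip{\zeta_k}{z-x}}{|z-x|}+\frac{|\zeta_k|^2}{2|z-x|}+\omega K^{-1/2},
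\]
where $|\eta_k|\le\omega$ and $\E_k\eta_k\le-1/\omega$.
Apply Lemma~\ref{lem:drift} with $a=t=K^{0.01}$, $\lambda=K^{-0.005}$ and $\delta=1/\omega$.
With overwhelming probability, $d_k\le2K^{0.02}$ for $k\le S$, and $d_{2K}\le3K^{0.01}$ if $S=2K$.

\textbf{A potential that pays for contacts with the wall.}
Let $\Psi_k(X)=K^{-0.4}\dist(X,\{H_k\ge K^{0.4}\})^2$.
Let $(X_k)$ be either process, and let $z$ be a nearest point of this set to $X_{k-1}$.
By \eqref{eq:radial}, $|z-X_{k-1}|\le\omega K^{0.4}$ and $\Psi_{k-1}(X_{k-1})\le\omega K^{0.4}$.
As before, the set recedes by at most $\omega K^{-1/2}$ per step. Therefore
\[
\Psi_k(X_k)-\Psi_{k-1}(X_{k-1})\le\eta^X_k:=-2K^{-0.4}\ip{X_k-X_{k-1}}{z-X_{k-1}}+\omega K^{-0.4},\qquad|\eta^X_k|\le\omega .
\]
Whenever the factor $\mu$ in \eqref{eq:P1} is nonzero, the bracket there is at least $K^{0.4}-\omega K^{0.3}\ge K^{0.4}/2$.
Since $|h_k|\le K^{-0.55}$, we obtain
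\[
\E_k\eta^x_k\le-\mu+\omega K^{-0.4},\qquad\E_k\eta^Y_k\le-\mu'+\omega K^{-0.4}.
\]

\textbf{Concluding step.}
Write $e=e_{k-1}$, so that $e_k=(1-k^{-0.8})e+\chi_k-\chi_k'$.
Apply \eqref{eq:P1} to each process, with $z$ the position of the other. As $|e|^2\le\sqrt K$, this gives
\[
\ip{\E_k\chi_k}{e}\le\omega\mu,\qquad-\ip{\E_k\chi'_k}{e}\le2K^{0.03}\mu'.
\]
The increment of $Z_k=|e_k|^2+K^{0.04}(\Psi_k(x_k)+\Psi_k(Y_k))$ is at most
\[
\eta_k:=-k^{-0.8}|e|^2+2(1-k^{-0.8})\ip{e}{\chi_k-\chi_k'}+|\chi_k-\chi'_k|^2+K^{0.04}(\eta^x_k+\eta^Y_k).
\]
By the preceding bounds and \eqref{eq:P2}, we have $|\eta_k|\le\omega K^{1/4}$ and
\begin{align*}
\E_k\eta_k&\le-\tfrac12K^{-0.8}|e|^2-\tfrac12K^{0.04}(\mu+\mu')+\omega K^{-0.36},\\
\E_k\eta_k^2&\le\omega K^{0.5}(\mu+\mu')+\omega K^{0.08}.
\end{align*}
If $Z_{k-1}\ge K^{0.48}$, then $|e|^2\ge K^{0.48}/2$, and hence $\E_k[\eta_k+K^{-0.47}\eta_k^2]\le-K^{-1/3}$.
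Apply Lemma~\ref{lem:drift} with $a=t=K^{0.48}$, $\lambda=K^{-0.47}$ and $\delta=K^{-1/3}$.
With overwhelming probability, $Z_k\le2K^{0.49}$ for $k\le S$, and $Z_{2K}\le3K^{0.48}$ if $S=2K$.
Thus only the bound on $|y_k|$ can fail at time $S$, and \eqref{eq:block} is reproduced at time $2K$.
\end{proof}

\textbf{The Metropolis scheme anneals.}
Our chain has shrinking steps and lives in an unbounded domain with corners, so we prove the required annealing results directly.
Entropy methods for annealing on noncompact spaces appear in \cite{fournier}.
We write $\rho_k$ for the density of $y_k$.

\begin{proposition}[Convergence below the threshold]\label{prop:anneal}
Let $\kappa<\infty$ and $\kappa\Delta<1$. Start \eqref{eq:M} at time $K$ from a bounded density with bounded support in $D$.
If $\beta_k\to\infty$, then $|y_k|^2\to U_*$ in probability.
If $(\beta_k)$ is bounded, then $\|\rho_k-\pi_k\|_{L^1}\to0$.
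\end{proposition}

\begin{proof}
By Lemma~\ref{lem:free}, $\E|y_k|^2$ is bounded.
Let $I_k=\KL(\rho_{k-1}|\pi_k)-\KL(\rho_k|\pi_k)\ge0$.
The normalizing constants of $\pi_k$ do not increase, so
\[
\KL(\rho_{k-1}|\pi_k)\le\KL(\rho_{k-1}|\pi_{k-1})+C(\beta_k-\beta_{k-1}).
\]
Hence $\sum_{K<k\le M}I_k\le C\beta_M$.
Choose $\theta>0$ with $\kappa(\Delta+\theta)<1$. For large $M$,
\[
\sum_{K<k\le M}r_k^{-2}e^{-\beta_k(\Delta+\theta)}\ge c\,\beta_M^{-1}e^{-\beta_M(\Delta+\theta)}\log M,
\]
which grows faster than $\beta_M$.
Therefore $J_k:=r_k^2e^{\beta_k(\Delta+\theta)}I_k\to0$ along a subsequence, to which we now restrict $k$.

Near a boundary point, $D$ is the epigraph of a maximum of finitely many $C^1$ functions, by Euler's identity and the implicit function theorem.
Fix $0<\eps<\theta/3$.
Every point of $\overline D$ thus has a neighborhood whose intersection $O$ with $D$ is a bounded connected Lipschitz domain on which $|y|^2$ oscillates by at most $\eps$.
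We call $O$ a \emph{cell}.
Put $F=(\rho_{k-1}e^{\beta_k|y|^2})^{1/2}$ and let $F_O$ be its mean over $O$.
Lemma~\ref{lem:entropy} gives
\begin{equation}\label{eq:cell}
\int_O(F-F_O)^2\,dy\le C_OJ_k\exp\Big(\beta_k\big(\sup\nolimits_O|y|^2-\Delta-\theta\big)\Big).
\end{equation}
For overlapping cells $O$ and $O'$, $(F_O-F_{O'})^2$ is at most a constant times the sum of their two left-hand sides.

\textbf{Unbounded $\beta_k$.}
Let $O$ be the cell of a point $z\in\overline D$.
Move radially from $z$ to $\{q=1\}$, and then follow a path from \eqref{eq:depth}, scaled to $\{q=1\}$.
This joins $z$ within $\overline D$ to a point of squared norm $U_*$, with $|y|^2\le|z|^2+\Delta+\eps$ on the way.
Covering the path yields a finite chain of overlapping cells from $O$ to the cell $O_*$ of its endpoint.
By \eqref{eq:cell}, and because $\rho_{k-1}$ has mass one,
\[
\int_O(F-F_{O_*})^2\,dy\le CJ_ke^{\beta_k(|z|^2+2\eps-\theta)},\qquad F_{O_*}^2\le Ce^{\beta_k(U_*+\eps)}.
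\]
On $B_k=\{F^2>e^{\beta_k(U_*+2\eps)}\}$ we have $F^2\le4(F-F_{O_*})^2$ for large $k$. Consequently
\[
\int_{O\cap B_k}\rho_{k-1}\,dy=\int_{O\cap B_k}F^2e^{-\beta_k|y|^2}dy\le CJ_ke^{\beta_k(3\eps-\theta)}\to0 .
\]
Every bounded part of $D$ is covered by finitely many cells, and the laws $\rho_k$ are tight. So $\int_{B_k}\rho_{k-1}\to0$.
Outside $B_k$ we have $\rho_{k-1}\le e^{\beta_k(U_*+2\eps-|y|^2)}$.
Apply Lemma~\ref{lem:free} to this part of the law, with $b=\beta_k$ and $b'=\beta_1/2$. By Markov's inequality,
\[
\sup_{l\ge k}\PP\big(|y_l|^2>U_*+3\eps\big)\le\int_{B_k}\rho_{k-1}\,dy+Ce^{-\eps\beta_k}\to0 .
\]
This proves convergence along the full sequence.

\textbf{Bounded $\beta_k$.}
By \eqref{eq:cell}, on any finite connected union of cells, $F$ differs from a constant by $o(1)$ in $L^2$.
Since $D$ is connected, such a union can carry all but an arbitrarily small part of the mass of every $\rho_{k-1}$ and $\pi_k$.
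Thus $\|\sqrt{\rho_{k-1}}-\sqrt{\pi_k}\|_{L^2}\to0$, and hence $\|\rho_{k-1}-\pi_k\|_{L^1}\to0$, along the subsequence.
For all $l>K$, invariance of $\pi_l$ gives
\[
\|\rho_l-\pi_l\|_{L^1}\le\|\rho_{l-1}-\pi_l\|_{L^1}\le\|\rho_{l-1}-\pi_{l-1}\|_{L^1}+C(\beta_l-\beta_{l-1}).
\]
The last terms are summable, so the full sequence converges.
\end{proof}

\begin{proposition}[Trapping above the threshold]\label{prop:trap}
Let $\Delta>0$ and $1/\Delta<\kappa<\infty$.
There is a bounded set $W\subset D$ with $\sup_W\gamma<\gamma_*$ such that, for every large $K$ and a suitable $y_K\in W$, the scheme \eqref{eq:M} satisfies $y_k\in W$ for all $k\ge K$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
Choose $u$ and $\Theta>U(u)+1/\kappa$ such that the component $\CU$ of $\{U<\Theta\}$ containing $u$ has no global minimizer of $U$. Let
\[
W=\{y\in D:\ y/|y|\in\CU,\ |y|^2<\Theta\},
\]
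so that $\sup_W\gamma<\gamma_*$.
Fix a small $\eps>0$ and run \eqref{eq:M} with $W$ in place of $D$.
Start from the uniform law on a fixed ball in $W$ on which $|y|^2\le U(u)+\eps/2$.
Let $T$ be the first time at which $|y_k|^2\ge\Theta-\eps$.
Before $T$ the direction of $y_k$ stays in a compact subset of $\CU$.
So the schemes in $W$ and in $D$ agree up to $T$, unless $|g_k|>\log k$ for some $k>K$.
It suffices to prove $\PP(T<\infty)=o(1)$ as $K\to\infty$.

\textbf{The rim is rarely occupied.}
Let $K_0=K$, write $b_j=\beta_{K_j}$, and let $K_{j+1}$ be the first $k$ with $\beta_k\ge(1+\eps)b_j$.
For large $K$ we have $b_{j+1}\le(1+2\eps)b_j$.
We kill the chain on certain sets at the times $K_j$, so that the surviving density satisfies
\begin{equation}\label{eq:ind}
\rho_{K_j}\le e^{b_j(E_j-|y|^2)},\qquad E_0=U(u)+\eps,\qquad E_{j+1}=E_j+b_j^{-1/2}.
\end{equation}
For $j=0$ this holds without killing.
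Given \eqref{eq:ind}, apply Lemma~\ref{lem:free} with $b=b_j$ and $b'=0$.
With $p=b_{j+1}/(b_{j+1}-b_j)$, the density $\rho$ at time $K_{j+1}$, before killing, satisfies
\[
\int_W\rho\,\big(\rho\,e^{b_{j+1}(|y|^2-E_j)}\big)^{p-1}dy\le\operatorname{vol}(W).
\]
Since $(p-1)b_{j+1}=pb_j\ge b_j$, the set on which \eqref{eq:ind} fails for $j+1$ has mass at most $\operatorname{vol}(W)e^{-\sqrt{b_j}}$. We kill the chain there.
The $b_j$ grow geometrically, so the total killed mass is $o(1)$ and $E_j\le U(u)+2\eps$ for all $j$.

By invariance of $\pi_k$, the supremum of $\rho_ke^{\beta_k|y|^2}$ grows by a factor of at most $e^{(\beta_k-\beta_{k-1})\Theta}$ per step.
For $K_j\le k<K_{j+1}$ and $|y|^2\ge\Theta-2\eps$, this gives
\[
\rho_k(y)\le\exp\big(-b_j(\Theta-E_j)+2\eps\beta_k\big)\le(\log k)^{-1-\theta}
\]
with some $\theta>0$, provided that $\eps$ is small and $K$ is large. Here we used $\kappa(\Theta-U(u))>1$.
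It follows that
\begin{equation}\label{eq:occ}
\sum_{k\ge K}k^{-1}\mathbf 1\{|y_k|^2\ge\Theta-2\eps\}\to0\quad\text{in probability as }K\to\infty .
\end{equation}

\textbf{A visit to the rim lasts.}
Choose $\eps'>0$ with $(1+2\eps')(\Theta-2\eps)<\Theta-\eps$, and condition on $\CF_T$ with $T<\infty$.
Suppose that $|y_k|^2<\Theta-2\eps$ for some $k\in[T,(1+\eps')T]$.
Since $r_k^2\le(1+2\eps')r_T^2$, the norm $|Y|$ has dropped by at least $cr_T$ since the last time at which $|y|^2\ge\Theta-\eps$.

At a step $l$ that starts from $|y_{l-1}|^2<\Theta-\eps$ and has $|g_l|\le\log l$, acceptance means $q(Y_{l-1}+g_l)>r_l^L$.
By Lemmas~\ref{lem:geom} and~\ref{lem:step}(ii), and because rejection moves $Y$ outward, the conditional mean of $|Y_l|-|Y_{l-1}|$ from such a state is at least $-l^{-2}$.
The martingale part of the sum of these increments oscillates by $O(\sqrt T)$ in probability on $[T,(1+\eps')T]$, and single steps are $O(\log T)$.
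As $r_T/\sqrt T\to\infty$, the drop has probability $o(1)$.
So on $\{T<\infty\}$ the sum in \eqref{eq:occ} is at least $\frac12\log(1+\eps')$, except with probability $o(1)$.
Hence $\PP(T<\infty)=o(1)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

On smooth homogeneous networks, both expectations raised in \cite{riedl} have a precise form for CH with as few as two particles.
Cooled quickly, CH selects KKT directions, as GD does.
Cooled inside the window of Theorem~\ref{thm:main}(a), it overcomes the barriers at which GD stops.
The relevant barriers are those of the normalized margin, and the annealing arises because the parameters grow while the noise stays fixed.

We have not treated the borderline $\kappa\Delta=1$, a constant weight parameter $\alpha$, or other losses.
ReLU networks would need a substitute for inequality \eqref{eq:semi}.
It is also open whether the same window exists for CBO itself, whose particles are not resampled around the consensus point at every step.

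\begin{thebibliography}{99}\small
\bibitem{alexander} Y. Alexander, Y. Slutzky, Y. Ran-Milo, N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. NeurIPS, 2025.
\bibitem{bianchi} P. Bianchi, R.-A. Dragomir, V. Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907.
\bibitem{chiang} P. Chiang et al. Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent. ICLR, 2023.
\bibitem{chizat} L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
\bibitem{cotter} S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions: modifying old algorithms to make them faster. Statist. Sci. 28, 2013.
\bibitem{davis} D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29, 2019.
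\bibitem{fhkm} M. Fornasier, H. Huang, J. Klemenc, G. Malaspina. From consensus-based optimization to evolution strategies: Proof of global convergence. arXiv:2602.11677.
\bibitem{fkr} M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. SIAM J. Optim. 34, 2024.
\bibitem{fournier} N. Fournier, C. Tardif. On the simulated annealing in $\R^d$. arXiv:2003.06360.
\bibitem{gronich} E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.
\bibitem{hms} M. Hairer, J. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. Probab. Theory Related Fields 149, 2011.
\bibitem{hajek82} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14, 1982.
\bibitem{hajek88} B. Hajek. Cooling schedules for optimal annealing. Math. Oper. Res. 13, 1988.
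\bibitem{hks} R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. J. Funct. Anal. 83, 1989.
\bibitem{jitel} Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
\bibitem{lions} P.-L. Lions, A.-S. Sznitman. Stochastic differential equations with reflecting boundary conditions. Comm. Pure Appl. Math. 37, 1984.
\bibitem{lyuli} K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem{lyu21} K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS, 2021.
\bibitem{miclo} L. Miclo. Remarques sur l'hypercontractivit\'e et l'\'evolution de l'entropie pour des cha\^ines de Markov finies. S\'eminaire de Probabilit\'es XXXI, 1997.
\bibitem{pakman} A. Pakman, L. Kreimer, Y. Berchenko. Revisiting the volume hypothesis. arXiv:2606.31282.
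\bibitem{pinnau} R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. Math. Models Methods Appl. Sci. 27, 2017.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
\bibitem{ponce} A. Ponce. An estimate in the spirit of Poincar\'e's inequality. J. Eur. Math. Soc. 6, 2004.
\bibitem{riedl} K. Riedl, T. Klock, C. Geldhauser, M. Fornasier. Gradient is all you need? How consensus-based optimization can be interpreted as a stochastic relaxation of gradient descent. arXiv:2306.09778.
\bibitem{schechtman} S. Schechtman, N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668.
\bibitem{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. J. Mach. Learn. Res. 19, 2018.
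\bibitem{vardi} G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. NeurIPS, 2022.
\bibitem{venturi} L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. J. Mach. Learn. Res. 20, 2019.
\bibitem{wei} C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: Generalization and optimization of neural nets v.s.\ their induced kernel. NeurIPS, 2019.
\bibitem{williams} G. Williams, A. Aldrich, E. Theodorou. Model predictive path integral control: From theory to parallel computation. J. Guid. Control Dyn. 40, 2017.
\bibitem{yi} Z. Yi, C. Pan, G. Shi, G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.
\end{thebibliography}

\section*{Supplemental Material}
\appendix

\section{Preliminary facts}

\paragraph{Two Poincar\'e inequalities}
If $\xi$ is a standard Gaussian vector and $f$ is bounded and locally Lipschitz, then \cite{pisier}
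\begin{equation}\label{eq:pisier}
\E|f(\xi)-\E f(\xi)|\le2\,\E|\nabla f(\xi)| .
\end{equation}
Let $O\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain.
Ponce's inequality \cite{ponce}, with the radial kernel proportional to $|z|^2\mathbf 1\{|z|\le\delta\}$, provides $C,\delta_0>0$ such that, for all $0<\delta<\delta_0$ and all $F\in L^2(O)$ with mean $F_O$,
\begin{equation}\label{eq:ponce}
\int_O(F-F_O)^2\,dy\le C\delta^{-d-2}\int_O\int_O(F(y)-F(y'))^2\,\mathbf 1\{|y-y'|\le\delta\}\,dy\,dy' .
\end{equation}

\paragraph{A drift estimate}
The next lemma is a variant of the estimates in \cite{hajek82}.

\begin{lemma}\label{lem:drift}
Let $S\in[K,2K]$ be a stopping time, let $(Z_k)$ and $(\eta_k)$ be adapted, and let $a,\lambda,\delta,t>0$.
For $K<k\le S$, suppose that $Z_k-Z_{k-1}\le\eta_k$ and $|\eta_k|\le1/\lambda$, and that $\E_k[\eta_k+\lambda\eta_k^2]\le-\delta$ whenever $Z_{k-1}\ge a$.
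Then, with probability at least $1-K^2e^{-\lambda t}$,
\[
Z_k\le\max\{a+1/\lambda,\ Z_K-\delta(k-K)\}+t\qquad\text{for }K\le k\le S.
\]
\end{lemma}

\begin{proof}
On $A_k=\{k\le S,\ Z_{k-1}\ge a\}$ we have $\E_ke^{\lambda(\eta_k+\delta)}\le1$, because $e^z\le1+z+z^2$ for $|z|\le1$.
For fixed $i<k$, the probability that $A_{i+1},\dots,A_k$ occur and $\sum_{l=i+1}^k(\eta_l+\delta)>t$ is thus at most $e^{-\lambda t}$.
Take a union bound over $i$ and $k$.
Given $k\le S$, let $i\ge K$ be minimal such that $A_{i+1},\dots,A_k$ occur.
Then $i=K$ or $Z_i\le a+1/\lambda$, and the claim follows.
\end{proof}

\section{One step of the numerical schemes}

Let $\CG=\CG(x,s)$ be the closed convex hull of the gradients of $-\log\CE$ and of $q$, where they exist, on $B(x,s)$. Put
\[
\|\CG\|=\max_{p\in\CG}|p|,\qquad\tau=\min_{p\in\CG}\ip{p}{x/|x|}.
\]

\begin{lemma}[Geometry of the gradients]\label{lem:geom}
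Let $s\ge1$, $M\ge\max\{|x|,s\}$, $|z|\le2M$ and $p\in\CG$.
With $C$ depending only on $q_1,\dots,q_n$, we have $|p|\le CM^{L-1}$, $\ip px\ge Lq(x)-CM^{L-1}s$ and
\begin{equation}\label{eq:semi}
\ip p{z-x}\ge q(z)-q(x)-CM^{L-1}s-CM^{L-2}|z-x|^2 .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat a gradient $p=\sum_j\lambda_j\nabla q_j(x')$ at a point $x'\in B(x,s)$.
For $q$, the probability vector $\lambda$ is concentrated on a minimal index.
For $-\log\CE$ we have $\lambda_j=e^{-q_j}/\CE$, so that $\sum_j\lambda_jq_j=-\log\CE-\sum_j\lambda_j\log\lambda_j$.
In both cases
\[
q(x')\le\sum_j\lambda_jq_j(x')\le q(x')+\log n .
\]
By \ref{A1} and \ref{A2}, on $B(0,2M)$ each $\nabla q_j$ is bounded by $CM^{L-1}$ and is $CM^{L-2}$-Lipschitz.
Euler's identity gives $\ip p{x'}\ge Lq(x')$, and Taylor's formula gives
\[
q(z)\le\sum_j\lambda_jq_j(z)\le q(x')+\log n+\ip p{z-x'}+CM^{L-2}|z-x'|^2 .
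\]
Replacing $x'$ by $x$ and enlarging $C$ proves the claims.
\end{proof}

Let $F$ be Lipschitz on a ball $B$ with $\nabla F\in\CG$ almost everywhere.
It extends to $\R^d$ with the same property, by the formula
\[
F(v)=\sup_{v'\in B}\Big(F(v')+\min_{p\in\CG}\ip p{v-v'}\Big).
\]
Indeed, this reproduces $F$ on $B$ and satisfies $F(v+z)\ge F(v)+\min_{p\in\CG}\ip pz$ for all $v$ and $z$.
We apply the next lemma to such extensions of $v\mapsto-\log\CE(x+v)$ and of translates of $q$.
This alters a step only if a sample leaves $B$, so it changes the expectations below by $O(e^{-cs^2})$.

\begin{lemma}[Selection is controlled by the drift]\label{lem:step}
Let $F:\R^d\to\R$ be Lipschitz with $\nabla F\in\CG$ almost everywhere, and let $\tau>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\alpha\in(0,\infty]$ and let the weights $w^i$ be proportional to $\exp(-\alpha e^{-F(\sigma\xi^i)})$. There are $m\ge0$ and $p\in\CG$ with
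\[
\E\sum_iw^i\sigma\xi^i=mp,\qquad\E\sum_i\big|w^i-\tfrac1N\big|\le Cm\|\CG\| .
\]
If $\alpha e^{-F(0)}\ge1$, as is the case at active steps, then $m\|\CG\|\ge c\min\{1,\tau\}(\tau/\|\CG\|)^d$.
The constants depend only on $N$, $d$ and $\sigma$.
\item Let $g$ be standard Gaussian and $A=\{F(g)>0\}$. There are $m\ge0$ and $p\in\CG$ with
\[
\E[g\mathbf 1_A]=mp,\qquad\PP(A)\PP(A^c)\le m\|\CG\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) First let $\alpha<\infty$. Write $F_l=F(\sigma\xi^l)$ and $a_l=\sigma\alpha e^{-F_l}w^l(1-w^l)\ge0$.
The gradient of $w^i$ with respect to $\xi^l$ is
\[
\sigma\alpha e^{-F_l}w^l(\delta_{il}-w^i)\nabla F(\sigma\xi^l),
\]
and its norm is at most $a_l\|\CG\|$.
Gaussian integration by parts gives
\[
\E\sum_iw^i\sigma\xi^i=\sigma\sum_i\E[a_i\nabla F(\sigma\xi^i)]=mp,\qquad m=\sigma\sum_i\E a_i,
\]
with $p\in\CG$ by convexity.
Since $\E w^i=1/N$, the second claim follows from \eqref{eq:pisier}.
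For $\alpha=\infty$ we pass to the limit along a subsequence.
This is possible because $m\tau\le C$, and because ties have probability zero, $F$ being strictly increasing in the direction $u=x/|x|$.

With probability at least $c(\tau/\|\CG\|)^d$, the vectors $\xi^1$ and $\xi^2$ lie within $\tau/(2\|\CG\|)$ of $-u$ and $u$, respectively.
Then $F_1\le F(0)-\sigma\tau/2$ and $F_2\ge F(0)$.
If $\alpha e^{-F(0)}\ge1$, this implies $w^2\ge e^{\sigma\tau/2}w^1$, and so $\sum_i|w^i-1/N|\ge c\min\{1,\tau\}$.
The lower bound follows from the second claim.

(ii) Apply the same two steps to $f=\psi(F/\eps)$, where $\psi$ is the logistic function.
They give $\E[gf]=mp$ and $\E|f-\E f|\le2m\|\CG\|$.
Let $\eps\to0$ as above, and use $\E|\mathbf 1_A-\PP(A)|=2\PP(A)\PP(A^c)$.
\end{proof}

\section{Proof details for Propositions~\ref{prop:anneal} and~\ref{prop:trap}}

Let $Q_k$ be the transition operator of step $k$ of $(y_k)$.
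By reversibility, $\rho_k/\pi_k=Q_k(\rho_{k-1}/\pi_k)$.
The following lemma is an $L^p$ counterpart of the a priori estimate in \cite[Lemma~5]{fournier}.
It holds with any open set in place of $D$.

\begin{lemma}[Cooling preserves moment bounds]\label{lem:free}
Let $\rho_K\le Ae^{-b|y|^2}$ be a sub-probability density on $D$, and let $0\le b'<b\le\beta_{K+1}$.
Suppose that $Z=\int_De^{-b'|y|^2}dy<\infty$, and let $\nu(dy)=Z^{-1}e^{-b'|y|^2}dy$ on $D$.
Then for all $k>K$, with $p_k=(\beta_k-b')/(\beta_k-b)\in(1,\infty]$,
\[
\big\|\rho_ke^{b|y|^2}\big\|_{L^{p_k}(\nu)}\le A,\qquad\text{and hence}\qquad\int_D\rho_ke^{(b-b')|y|^2}dy\le AZ .
\]
\end{lemma}

\begin{proof}
Since $bp_k-b'=(p_k-1)\beta_k$, the norm $\|\rho e^{b|y|^2}\|_{L^{p_k}(\nu)}$ equals $\|\rho/\pi_k\|_{L^{p_k}(\pi_k)}$ times a factor independent of $\rho$.
This also holds if $p_k=\infty$.
By Jensen's inequality, this norm does not increase at step $k$.
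The exponents $p_k$ are nonincreasing and $\nu$ is a probability measure, so the first claim follows by induction.
The second is the resulting bound in $L^1(\nu)$.
\end{proof}

\begin{lemma}[Entropy production]\label{lem:entropy}
Let $\kappa<\infty$, and let $O\subset D$ be a bounded connected Lipschitz domain.
With $I_k$ and $F$ as in the proof of Proposition~\ref{prop:anneal}, we have for large $k$ that
\[
I_k\ge c_O\,r_k^{-2}e^{-\beta_k\sup_O|y|^2}\int_O(F-F_O)^2\,dy .
\]
\end{lemma}

\begin{proof}
We bound the entropy production by a Dirichlet form, an idea from \cite{miclo}.
A random variable $f\ge0$ with mean one satisfies $\E f\log f\ge-2\log\E\sqrt f\ge1-(\E\sqrt f)^2$.
By homogeneity, $\E f\log f-\E f\log\E f\ge\operatorname{Var}\sqrt f$ for every $f\ge0$.
Apply this to $f=\rho_{k-1}/\pi_k$ under $Q_k(y,\cdot)$, and integrate against $\pi_k$. This gives
\[
I_k\ge\ip{\sqrt f}{(1-Q_k^2)\sqrt f}_{L^2(\pi_k)} .
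\]
The proposal operator is an Ornstein--Uhlenbeck operator, so it is positive semidefinite.
The operator $Q_k$ is its compression to $D$ plus multiplication by the rejection probability.
Thus $0\le Q_k\le1$ and $1-Q_k^2\ge1-Q_k$, which yields
\[
I_k\ge\frac12\int_D\int_D(F(y)-F(y'))^2e^{-\beta_k|y|^2}Q_k(y,dy')\,dy .
\]
If $y,y'\in O$ and $|y-y'|\le1/r_k$, then $|r_ky'-r_{k-1}y|\le2$ for large $k$.
The transition density is therefore at least $cr_k^d$ on such pairs.
Now use \eqref{eq:ponce} with $\delta=1/r_k$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:conn}

By Theorem~\ref{thm:main}(a), it suffices to show that $\{q>0\}$ is connected.
For the diagonal network, this set is the preimage of a convex cone under the homeomorphism $x\mapsto(x_i^L)_i$.

For the two-layer network we use a standard argument, see \cite{venturi}.
The vector of the $n$ outputs is linear in the outer weights.
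Along a segment on which it is constant, we can therefore pass to a network with at most $n$ nonzero $c_m$.
If $c_m=0$, then $v_m$ can be moved freely, so a used neuron can be copied to an unused slot and its outer weight transferred.
Given two fitting networks, we can thus arrange that the first uses only the slots $1,\dots,n$ and the second only $n+1,\dots,2n$, and then that their inner weights agree.
Linear interpolation of the outer weights now keeps all $q_j$ positive. \qed

\end{document}
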